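# A short proof of a performance guarantee for dual speed restless bandits

Claude

*Autonomous unpublished manuscript*

### Abstract

We consider finite-state dual speed restless bandits with $N$ projects, one server and discount factor $\beta$, in which passive projects move at no more than a fraction $\hat\varepsilon$ of their active speed. An elementary potential argument shows that the index policy loses at most $(N-1)\beta\hat\varepsilon/(1-\beta)^2$ times the range of the indices. This implies the guarantee of Glazebrook, Niño-Mora and Ansell (2002), with its first term halved and with its second term and remainder removed. For each $\beta$, an example shows that the bound cannot be reduced by a constant factor independent of $N$.

*Keywords:* Dual speed model; index policy; potential function; restless bandit; suboptimality bound

AMS 2020 Subject Classification: Primary 90B36; Secondary 90C40, 93E20

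## 1. Introduction

Gittins (1979) showed that a server shared among Markovian projects maximises its discounted reward by always working on a project of largest index, provided that unattended projects stay where they are. Whittle (1988) extended the index to *restless bandits*, whose projects keep moving when unattended. Such problems are PSPACE-hard (Papadimitriou and Tsitsiklis (1999)), and the index policy is in general only a heuristic. Under the average reward criterion, Weber and Weiss (1990) gave conditions for its asymptotic optimality, and Guha *et al.* (2010) obtained constant factor guarantees for a related policy in special models. Niño-Mora (2023) surveys the field.

Glazebrook, Niño-Mora and Ansell (2002), henceforth GNA, asked how much of Gittins' theorem survives when passive projects follow the active dynamics at a reduced speed. Their main result, Theorem 2 of that paper, bounds the loss of the index policy to first order in the largest passive speed $\hat\varepsilon$. Theirs is the only earlier proof of this result known to us. It imports the solution of the frozen problem ($\hat\varepsilon=0$) from Bertsimas and Niño-Mora (1996), estimates how the coefficients defining the indices vary with the speeds, and expands a family of auxiliary costs in $\hat\varepsilon$. Further arguments show that the indices are nonnegative and that, for small $\hat\varepsilon$, the policies minimising these costs respect certain priorities.

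Here this perturbation analysis is replaced by one exact identity for a single transition. The resulting bound holds for all $\hat\varepsilon\in[0,1]$, and its proof assumes no result from bandit theory, not even Gittins' theorem.

Several ingredients come from earlier work. The decomposition of the reward into auxiliary costs is due to Bertsimas and Niño-Mora (1996) and, for restless projects, to Niño-Mora (2001). Our potential contains a product of expected discount factors which goes back to Whittle's (1980) proof of the index theorem; see Brown and Smith (2013) for its use in bounding bandit superprocesses. GNA also compare each auxiliary cost with this product, by accumulating one-step errors. Our contribution is to subtract from the product a particular sum of single-project terms, of the general kind which underlies conservation laws. With this correction, each passive project causes a one-step error lying between $0$ and $\beta\hat\varepsilon$.

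Section 2 describes the model and its indices, and Section 3 derives the reward decomposition. The potential is constructed and the guarantee proved in Section 4. Section 5, which is not needed for the proof, examines tightness.

## 2. The dual speed model and its indices

There are $N$ projects with states in a finite set $E$. At each time $t=0,1,\dots$ exactly one project is active. If it is in state $i$, it earns $\beta^t r_i$, where $r_i\ge0$ and $0<\beta<1$. Passive projects earn nothing. All projects then move independently, the active one according to a stochastic matrix $P$ and the others according to the matrix $Q$ defined by

$$
(Qh)_i=(1-\varepsilon_i)h_i+\varepsilon_i(Ph)_i,\qquad h\in\mathbb R^E,\ i\in E. \tag{1}
$$

Here $\varepsilon_i\in[0,1]$ is the passive speed in state $i$, and we put $\hat\varepsilon=\max_i\varepsilon_i$.

Let $Y(t)$ be the state of the project activated at time $t$. From the initial state $\mathbf i=(i_1,\dots,i_N)$, a policy $u$ earns

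$$
R^u(\mathbf i)=\mathrm E_u\Big\{\sum_{t\ge0}\beta^t r_{Y(t)}\Big\}.
$$

Policies may be randomised and may depend on the past. We write $R^{\rm opt}(\mathbf i)=\sup_uR^u(\mathbf i)$.

The indices are defined as in GNA. Given $S\subseteq E$, consider a single project which is passive in $S$ and active in $S^c=E\setminus S$. Let $V_i=V_i^{S^c}$ be its expected discounted number of activations from state $i$. Then $0\le V\le(1-\beta)^{-1}$ and

$$
V=\beta QV\ \text{ on } S,\qquad V=1+\beta PV\ \text{ on } S^c. \tag{2}
$$

Define

$$
A^S=1+\beta PV-\beta QV. \tag{3}
$$

In particular $A^E=1$, since $V=0$ when $S=E$.

**Lemma 1.** *If $i\in S$, then $(1-\beta)^2V_i\le\beta\hat\varepsilon$ and $A_i^S\ge1$.*

*Proof.* By (1) and (2),

$$
(1-\beta)V_i=\beta\varepsilon_i(PV-V)_i .
$$

Since $PV-V\le(1-\beta)^{-1}$, the first claim follows. The identity also gives $(PV-V)_i\ge0$ when $V_i>0$, and this inequality is obvious when $V_i=0$. Hence $A_i^S=1+\beta(1-\varepsilon_i)(PV-V)_i\ge1$. ∎

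Put $K=|E|$ and $S_K=E$. For $k=K,K-1,\dots,1$, the *adaptive greedy algorithm* computes

$$
y_k=\max_{i\in S_k}\frac{r_i-\sum_{j>k}y_jA_i^{S_j}}{A_i^{S_k}}, \tag{4}
$$

gives the label $k$ to a maximising state, and sets $S_{k-1}=S_k\setminus\{k\}$. Thus $S_k=\{1,\dots,k\}$. The *index* of state $k$ is $G_k=\sum_{j\ge k}y_j$. An *index policy* $u_G$ always activates a project whose state has the largest index, with ties broken in any way.

## 3. Policy evaluation through auxiliary costs

Let $a_i^S=A_i^S$ for $i\in S$ and $a_i^S=0$ otherwise. The auxiliary cost associated with $S$ is

$$
C_u^S(\mathbf i)=\mathrm E_u\Big\{\sum_{t\ge0}\beta^ta^S_{Y(t)}\Big\}\ge0 .
$$

**Lemma 2.** (Reward decomposition.) *The indices satisfy $\min_ir_i\le G_1\le\dots\le G_K=\max_ir_i$, and for every policy $u$,*

$$
R^u(\mathbf i)=\frac{G_K}{1-\beta}-\sum_{j=1}^{K-1}(G_{j+1}-G_j)\,C_u^{S_j}(\mathbf i). \tag{5}
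$$

*Proof.* Since $A^E=1$, we have $G_K=y_K=\max_ir_i$. By (4),

$$
r_i-\sum_{j\ge k}y_jA_i^{S_j}\le0,\qquad i\in S_k,
$$

with equality at $i=k$. For $k\ge2$ the inequality gives $y_{k-1}\le0$, so the indices are ordered as stated. The equalities read

$$
r_i=G_K-\sum_{j=1}^{K-1}(G_{j+1}-G_j)\,a_i^{S_j},\qquad i\in E. \tag{6}
$$

Putting $i=Y(t)$ and taking the expected discounted sum proves (5). Finally, $a_1^{S_j}\ge1$ for all $j\ge1$ by Lemma 1, so (6) gives $r_1\le G_K-(G_K-G_1)=G_1$. ∎

We can now state the result to be proved. Let $W^S(\mathbf i)\ge0$ be the minimum over $u$ of $C_u^S(\mathbf i)$ in the model with all $\varepsilon_i$ set to zero. Theorem 2 of GNA asserts that

$$
\begin{aligned}
R^{\rm opt}(\mathbf i)-R^{u_G}(\mathbf i)\le{}&2\Big(\max_{i}r_i\Big)\frac{(N-1)\beta\hat\varepsilon}{(1-\beta)^2}\\
&+\frac{2\beta\hat\varepsilon}{\{1-\beta(1-\hat\varepsilon)\}(1-\beta)}\sum_{j=1}^{K-1}(G_{j+1}-G_j)W^{S_j}(\mathbf i)+O(\hat\varepsilon^2).
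\end{aligned} \tag{7}
$$

## 4. On the suboptimality of the index policy

Say that a policy *gives priority to $S^c$* if it activates a project in $S$ only when all $N$ projects are in $S$. In view of (5), our task is to show that such a policy nearly minimises $C_u^S$.

Fix $S$, and write $V=V^{S^c}$ and $a=a^S$. Let $Z$ be a Markov chain with transition matrix $P$, and let $\tau=\inf\{t\ge0:Z(t)\in S\}$. Define

$$
w_i=\mathrm E_i\{\beta^\tau\},\qquad d_i=(1-\beta)\,\mathrm E_i\{\beta^\tau V_{Z(\tau)}\},
$$

where both integrands are zero if $\tau=\infty$. Clearly $0\le w\le 1$, and conditioning on the first step gives

$$
w=1\ \text{ on } S,\qquad w=\beta Pw\le\beta\ \text{ and }\ d=\beta Pd\ \text{ on } S^c. \tag{8}
$$

Splitting the activations counted by $V$ into those made before time $\tau$ and the rest gives

$$
(1-\beta)V=1-w+d. \tag{9}
$$

Thus $d$ measures the work which arises because a passive project can drift out of $S$. By Lemma 1,

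$$
0\le(1-\beta)d\le\beta\hat\varepsilon\,w. \tag{10}
$$

Part (a) of the next lemma will be applied to the active project, and part (b) to each passive project.

**Lemma 3.** (a) *We have $(1-\beta)a=(w-\beta Pw)-(d-\beta Pd)$.*

(b) *For all $i\in E$ and $\kappa\in[0,1]$, the quantity*

$$
e_i(\kappa)=(d-\beta Qd)_i+\kappa\beta(Qw-w)_i
$$

*lies in $[0,\beta\hat\varepsilon]$.*

*Proof.* (a) By (2) and (3), $a=1-(V-\beta PV)$ on both $S$ and $S^c$. Multiply by $1-\beta$ and substitute (9).

(b) Let $i\in S$. Applying $I-\beta Q$ to (9), and using $(V-\beta QV)_i=0$ and $w_i=1$, we find that $(d-\beta Qd)_i=\beta(1-Qw)_i$. Therefore

$$
e_i(\kappa)=(1-\kappa)\beta(1-Qw)_i=(1-\kappa)\beta\varepsilon_i(1-Pw)_i\in[0,\beta\hat\varepsilon].
$$

Now let $i\in S^c$. By (1) and (8), $\beta(Qh)_i=\{\beta+(1-\beta)\varepsilon_i\}h_i$ for both $h=w$ and $h=d$. Therefore

$$
e_i(\kappa)=(1-\varepsilon_i)(1-\beta)d_i+\kappa(1-\beta)\varepsilon_iw_i .
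$$

This is nonnegative. By (10) and (8), it is at most $\beta\hat\varepsilon w_i+(1-\beta)\hat\varepsilon w_i=\hat\varepsilon w_i\le\beta\hat\varepsilon$. ∎

The potential is

$$
F(\mathbf i)=\prod_{n=1}^Nw_{i_n}-\sum_{n=1}^Nd_{i_n}.
$$

**Lemma 4.** *Every policy $u$ satisfies $(1-\beta)C_u^S(\mathbf i)\ge F(\mathbf i)$. If $u$ gives priority to $S^c$, then also*

$$
(1-\beta)C_u^S(\mathbf i)\le F(\mathbf i)+\frac{(N-1)\beta\hat\varepsilon}{1-\beta}.
$$

*Proof.* Suppose that project $m$ is activated in system state $\mathbf j$, and let $\mathbf X'$ be the next system state. Define the one-step error

$$
\delta_m(\mathbf j)=(1-\beta)a_{j_m}+\beta\,\mathrm E\{F(\mathbf X')\}-F(\mathbf j).
$$

Let $\mathbf X(t)$ be the system state and $m(t)$ the active project at time $t$. Since $F$ is bounded, its contributions to the expected discounted sum of errors telescope, and

$$
(1-\beta)C_u^S(\mathbf i)-F(\mathbf i)=\mathrm E_u\Big\{\sum_{t\ge0}\beta^t\delta_{m(t)}(\mathbf X(t))\Big\}. \tag{11}
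$$

To compute the error, put $\Pi=\prod_{n\ne m}w_{j_n}$ and $\Pi'=\prod_{n\ne m}(Qw)_{j_n}$. As the projects move independently,

$$
\mathrm E\{F(\mathbf X')\}=(Pw)_{j_m}\Pi'-(Pd)_{j_m}-\sum_{n\ne m}(Qd)_{j_n}.
$$

On substituting Lemma 3(a), the terms in $d$ belonging to project $m$ cancel, leaving

$$
\delta_m(\mathbf j)=(w-\beta Pw)_{j_m}(1-\Pi)+\beta(Pw)_{j_m}(\Pi'-\Pi)+\sum_{n\ne m}(d-\beta Qd)_{j_n}.
$$

Changing the factors of $\Pi$ into those of $\Pi'$ one at a time gives $(Pw)_{j_m}(\Pi'-\Pi)=\sum_{n\ne m}\kappa_n(Qw-w)_{j_n}$, where

$$
\kappa_n=(Pw)_{j_m}\prod_{l<n,\ l\ne m}(Qw)_{j_l}\prod_{l>n,\ l\ne m}w_{j_l}\in[0,1].
$$

We arrive at the identity

$$
\delta_m(\mathbf j)=(w-\beta Pw)_{j_m}(1-\Pi)+\sum_{n\ne m}e_{j_n}(\kappa_n). \tag{12}
$$

By Lemma 3(b), the sum in (12) lies in $[0,(N-1)\beta\hat\varepsilon]$. By (8), both factors of the first term are nonnegative. That term vanishes under a policy giving priority to $S^c$: either $j_m\in S^c$ and its first factor is zero, or all projects are in $S$ and $\Pi=1$. Both assertions now follow from (11). ∎

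**Theorem 1.** (Performance guarantee.) *In the dual speed model of Section 2, with any speeds $\varepsilon_i\in[0,1]$, every index policy $u_G$ and every initial state $\mathbf i$ satisfy*

$$
R^{\rm opt}(\mathbf i)-R^{u_G}(\mathbf i)\le(G_K-G_1)\frac{(N-1)\beta\hat\varepsilon}{(1-\beta)^2}\le\Big(\max_ir_i-\min_ir_i\Big)\frac{(N-1)\beta\hat\varepsilon}{(1-\beta)^2}. \tag{13}
$$

*In particular, (7) holds, and no remainder term is needed.*

*Proof.* If $G_{j+1}>G_j$, then every state in $S_j^c$ has a larger index than every state in $S_j$, so $u_G$ gives priority to $S_j^c$. For such $j$ and any policy $u$, Lemma 4 gives

$$
C_{u_G}^{S_j}(\mathbf i)-C_u^{S_j}(\mathbf i)\le\frac{(N-1)\beta\hat\varepsilon}{(1-\beta)^2}.
$$

Multiply by $G_{j+1}-G_j$, sum over these $j$ and use (5). Taking the supremum over $u$ yields the first inequality in (13). The second follows from Lemma 2. Since rewards are nonnegative, the last expression in (13) is at most half the first term of (7), and the second term of (7) is nonnegative. ∎

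**Remark 1.** Two features of (12) account for the brevity of the proof. First, the correction $d$ absorbs exactly the difference between the coefficients $A^S$ and their frozen counterparts, which GNA estimate in their Lemma 4 and Appendix A. Second, the error is nonnegative for every action, so nothing need be known about the policy which minimises $C_u^S$. Identifying the priorities of that policy is a step at which GNA require $\hat\varepsilon$ to be small.

**Remark 2.** When $\hat\varepsilon=0$, Theorem 1 is Gittins' theorem for finite state spaces. No policy loses more than $(\max_ir_i-\min_ir_i)/(1-\beta)$, so the last bound in (13) is informative only when $(N-1)\beta\hat\varepsilon<1-\beta$.

## 5. On the tightness of the guarantee

**Example 1.** Fix $\beta\in(0,1)$ and $N\ge3$. Let every state have passive speed $\varepsilon>0$, small enough that $\rho=\beta(1-\varepsilon)-\varepsilon^2$ is positive. Take

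$$
E=\{1,2,3\},\qquad P_{11}=P_{23}=P_{33}=1,\qquad (r_1,r_2,r_3)=(\rho,0,1).
$$

One project starts in state 1 and the other $N-1$ start in state 2. (Giving each project its own copy of its states changes neither the indices nor the rewards.)

The algorithm gives $G_3=1$ and $S_2=\{1,2\}$. From (2) and (3), $A_2^{S_2}=\{1-\beta(1-\varepsilon)\}^{-1}$, while $A_1^S=1$ for every $S$. Hence $G_2=\beta(1-\varepsilon)$ and $G_1=\rho<G_2$. An index policy therefore activates a project in state 2 at time 0 and a project in state 3 at all later times. It earns $\beta/(1-\beta)$.

Consider instead the policy which uses the project in state 1 until some other project has drifted into state 3, and then switches to that project for ever. With $q=(1-\varepsilon)^{N-1}$, it is still waiting at time $t$ with probability $q^t$. It therefore earns $(1-\beta)^{-1}-(1-\rho)/(1-\beta q)$. As $\varepsilon\to0$,

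$$
R^{\rm opt}(\mathbf i)-R^{u_G}(\mathbf i)\ge\frac{\rho-\beta q}{1-\beta q}=\frac{(N-2)\beta\varepsilon}{1-\beta}+O(\varepsilon^2).
$$

Since $G_3-G_1=1-\beta+O(\varepsilon)$, the first bound in (13) equals

$$
\frac{(N-1)\beta\varepsilon}{1-\beta}+O(\varepsilon^2).
$$

The ratio of the loss to this bound thus has limit inferior at least $(N-2)/(N-1)$ as $\varepsilon\to0$. Consequently, for each fixed $\beta$, the first bound in (13) cannot be multiplied by a constant less than 1 and remain valid for all $N$. We make no such claim for the second bound.
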